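# A Sharp Width Inequality for Symmetric Dirichlet Laws and Geometric Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a sharp comparison inequality for symmetric Dirichlet distributions on $K\ge2$ coordinates. For every compact convex set in the sum-zero hyperplane, the expected support function, divided by that of the centered simplex, is nondecreasing in the concentration parameter and is at most its Gaussian counterpart. Equality holds only for points and positive homothets of the simplex. The Gaussian bound extends to a nonparametric class of symmetric weights that contains the exchangeable logistic-normal laws.

Together with Mulgund's simplex mean width theorem, this shows that the vertex directions are the unique global optimum of centered, norm-weighted spherical $K$-means, for every $K$ and every law in the class. The inequality also settles a question of Yurochkin, Guha, Sun and Nguyen on identifying the concentration parameter. For the Dirichlet Simplex Nest with symmetric weights and affinely independent vertices, a spherical variant of their estimator, optimized globally, recovers the vertices and the concentration with error $O_{\mathbb P}(n^{-1/2}+\sqrt{\epsilon_0})$ when the conditional noise variance is at most a small $\epsilon_0$.

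## 1 Introduction

In topic models and other admixtures, the mean of each observation is a random point of an unknown simplex, and the statistical task is to locate the vertices. Geometric methods do this by clustering. They divide the data into $K$ cells and follow the rays from the overall mean through the cell centroids (Yurochkin & Nguyen, 2016; Yurochkin et al., 2017). For the Dirichlet Simplex Nest (DSN), Yurochkin et al. (2019) added a whitening step that makes the simplex regular. Their Voronoi Latent Admixture (VLAD) algorithm is fast, and in experiments it is accurate even when hardly any data lie near a vertex.

It is not obvious why clustering should find the vertices. When the concentration $\alpha$ is at least one, the Dirichlet density is log-concave and has no separated clusters. Symmetry makes the partition by largest coordinate a stationary point of the clustering objective, but consistency requires it to be the global optimum. As $\alpha\to\infty$ the whitened data become Gaussian, so even for centers of equal length this question contains the simplex mean width conjecture, which was resolved only recently (Mulgund, 2026). At finite $\alpha$ one must also show that the optimal simplex has the correct orientation. Yurochkin et al. (2019) left a second question open: their estimate of $\alpha$ requires a certain function $\varphi$ to be invertible, which they checked numerically.

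Our main contribution is one inequality that addresses both questions. It says that skewing independent coordinates to the right favors the simplex over every other convex set (Theorem 1). It has three consequences, each valid for all $K\ge2$ and all symmetric Dirichlet weights.

- The vertex directions are the unique global optimum of clustering with centers of equal length (Theorem 2). This also holds for many symmetric weight distributions other than the Dirichlet.
- The function $\varphi$ is strictly increasing (Theorem 3).
- A spherical variant of VLAD, with its clustering step solved globally, estimates an affinely independent vertex set and $\alpha$ at rate $n^{-1/2}$. Small noise adds an error of the order of its standard deviation. No regularity of the population objective is assumed (Theorem 4).

Some change to ordinary $K$-means is necessary for a result of this generality, since its optimum is not always the symmetric partition (Proposition 1).

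Section 2 sets up the model and reviews earlier work. Section 3 develops the inequality and the algorithm, and Section 4 gives the error bound. Section 5 contains exact examples, and Section 6 discusses limitations. The theorems are proved in Appendix A.

## 2 Dirichlet Simplex Nest and Symmetric Weights

Let $B\in\mathbb R^{D\times K}$ have columns $\beta_1,\dots,\beta_K$. The DSN generates independent pairs $(\theta_i,x_i)$, where $\theta_i\sim\mathrm{Dir}_K(\alpha)$ and $x_i$ is drawn from a kernel with mean $B\theta_i$. Throughout, $K\ge2$ and $\alpha>0$ is a scalar. Our geometric results cover a larger family of weights.

**Definition 1.** A random probability vector $\theta$ is *admissible* if $\theta_j=\xi_j/\sum_l\xi_l$, where the $\xi_j$ are i.i.d. with density $e^{-v}$ on $(0,\infty)$, the function $v$ is $C^2$, and $\max(v'',0)$ is nonincreasing.

**Relation to existing models.** Gamma variables have $v''=(\alpha-1)/x^2$, so every symmetric Dirichlet law is admissible. Lognormal variables have $v''=(1-\sigma^2-\log x)/(\sigma^2x^2)$, so the exchangeable logistic-normal laws are admissible. So are normalized generalized inverse Gaussian variables, for which $v''=x^{-2}(a-1+c/x)$ with $c\ge0$.

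**Relation to comparison inequalities.** Expected suprema of linear forms in independent variables are usually estimated up to constant factors (Talagrand, 1994). Identifying an optimizer requires the exact constant. Gamma vectors divided by their means decrease in convex order as the shape grows, a fact used by Corradini & Strokorb (2022) to order max-stable Dirichlet models. We normalize differently and obtain an order in the opposite direction. Our one-dimensional tools are classical: convex transformations (van Zwet, 1964), the crossing criterion (Karlin & Novikoff, 1963), and the passage from star order to convex order (Marshall et al., 1967).

We use the following two results as stated.

**Fact 1** (van Zwet, 1964). If $F_\alpha$ is the $\mathrm{Gamma}(\alpha,1)$ distribution function and $0<\alpha<\alpha'$, then $F_\alpha^{-1}\circ F_{\alpha'}$ is convex.

**Fact 2** (Mulgund, 2026, Corollary 2.7). If $(Y_1,\dots,Y_K)$ is a centered Gaussian vector with variances at most one, and $Z\sim\mathcal N(0,I_K)$, then
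$$\mathbb E\max_kY_k\le\sqrt{K/(K-1)}\;\mathbb E\max_kZ_k.$$

Fact 2 is needed for Theorems 2 and 4 only.

**Geometric inference.** The error bounds for VLAD take the symmetric partition to be the $K$-means optimum, and they assume a positive definite Hessian at that optimum. The objective we study is a norm-weighted form of spherical $K$-means (Dhillon & Modha, 2001). Yurochkin et al. (2017) used it as a refinement step and observed that the vertex directions of a regular simplex are a fixed point. Vinnikov & Shalev-Shwartz (2014) explained the success of a related method for sparse independent sources. Third moments give another route to the vertices (Anandkumar et al., 2012; Anderson et al., 2013). Our subject is what clustering and second moments determine.

## 3 Inference of the Dirichlet Simplex Nest

### 3.1 Simplicial Geometry

Let $P$ be the orthogonal projector onto $\mathcal H=\{x\in\mathbb R^K:\sum_jx_j=0\}$. The centered simplex, its vertex directions and its cells are
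$$T_0=\mathrm{Conv}(Pe_1,\dots,Pe_K),\qquad b_k=\sqrt{\tfrac K{K-1}}\,Pe_k,\qquad V_k=\{x\in\mathbb R^K:x_k=\max_jx_j\}.$$
For a nonempty compact convex set $T\subset\mathcal H$, put $h_T(x)=\max_{t\in T}\langle t,x\rangle$. This function is convex, Lipschitz and positively homogeneous, and it is unchanged when a multiple of $\mathbf 1$ is added to $x$. Write
$$m(x)=h_{T_0}(x)=\max_jx_j-\frac1K\sum_jx_j .$$

**Definition 2.** Let $X$ be an integrable exchangeable vector with $\mathbb E\,m(X)>0$. The *relative width* of $T$ under $X$ is
$$w_X(T)=\frac{\mathbb E\,h_T(X)}{\mathbb E\,m(X)}.$$
We write $w_\alpha$ when $X\sim\mathrm{Dir}_K(\alpha)$.

Exchangeability gives $w_X(t+sT_0)=s$ for $t\in\mathcal H$ and $s\ge0$. For standard Gaussian $Z$, the number $w_Z(T)$ is the ordinary mean width of $T$ divided by that of $T_0$.

Our approach is to condition on the largest coordinate. Let $Y$ be standard Gaussian or gamma, with density $f$, distribution function $F$ and open support $I$. For $y\in I$, let the *gap* $Q_y$ have the law of $y-Y$ given $Y<y$. Put $q(y)=\mathbb EQ_y$ and $\bar Q_y=Q_y/q(y)$. Let $\rho_y$ be the density of $\bar Q_y$ and $(0,L_y)$ its support. The first lemma shows that the normalized gap becomes less variable as $y$ grows.

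**Lemma 1.** If $y<y'$ and $g$ is convex and Lipschitz, then $\mathbb Eg(\bar Q_{y'})\le\mathbb Eg(\bar Q_y)$. Equality forces $g$ to be affine on $(0,L_y)$.

*Proof.* We first show that $L_{y'}\le L_y$, and that $\rho_{y'}-\rho_y$ is positive on an interval and negative almost everywhere else in $(0,L_y)$.

In the Gaussian case, $Q_y$ has density proportional to $e^{yt-t^2/2}$ on $(0,\infty)$, so $q$ is strictly increasing. Hence $\log(\rho_{y'}/\rho_y)$ is a strictly concave quadratic, which gives the claim.

For gamma shape $a$, the variable $S=Q_y/y$ has density $(1-s)^{a-1}e^{ys}/M(y)$ on $(0,1)$, where $M$ is the normalizing constant. Its mean $\nu(y)=M'(y)/M(y)$ is strictly increasing, so $L_y=1/\nu(y)$ is strictly decreasing. On $(0,L_{y'})$,
$$\log\frac{\rho_{y'}(t)}{\rho_y(t)}=(\text{affine in }t)+(a-1)\log\frac{1-\nu(y')t}{1-\nu(y)t}.$$
The last logarithm is strictly concave. The left side is not identically zero, since both densities have mass one. This settles $a\ge1$.

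For $a<1$ the left side is strictly convex, so it suffices to show that it is negative at $0$. The density of $S$ is now increasing, so $\mathbb ES>1/2$. Since $\rho_y(0)=M'/M^2$,
$$\frac{d}{dy}\log\rho_y(0)=\frac{\mathbb ES^2}{\mathbb ES}-2\,\mathbb ES\le1-2\,\mathbb ES<0.$$
The claim follows.

The two densities have equal mass and equal mean, so their difference changes sign at least twice. Thus $\rho_y-\rho_{y'}$ has sign pattern $+,-,+$. It is the second derivative of
$$\Pi(t)=\mathbb E(\bar Q_y-t)_+-\mathbb E(\bar Q_{y'}-t)_+ .$$
Both $\Pi$ and $\Pi'$ vanish at the two ends of $(0,L_y)$. Convexity makes $\Pi$ positive on the outer intervals, and concavity then makes it positive on the middle one. The lemma follows from
$$\mathbb Eg(\bar Q_y)-\mathbb Eg(\bar Q_{y'})=\int_{(0,L_y)}\Pi\,dg'.\qquad\square$$

**Lemma 2.** Let $Y_1,\dots,Y_K$ be i.i.d. standard Gaussian or gamma. Let $\psi$ be increasing and convex on $I$, and suppose that $X_j=\psi(Y_j)$ is integrable. Then $w_X(T)\le w_Y(T)$ for every $T$.

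*Proof.* Condition on $Y\in V_i$ and $Y_i=y$. The gaps $Y_i-Y_j$, $j\ne i$, are independent copies of $Q_y$. The gaps $X_i-X_j$ are their images under
$$\chi(t)=\psi(y)-\psi(y-t),$$
which is increasing and concave with $\chi(0)=0$. By Fubini's theorem,
$$c(y):=\frac{\mathbb E\chi(Q_y)}{q(y)}=\frac{\int_{\inf I}^y\psi'(s)F(s)\,ds}{\int_{\inf I}^yF(s)\,ds}.\tag{1}$$
As a running average of $\psi'$, the function $c$ is nondecreasing. It is constant only if $\psi$ is affine.

The ratio $\chi(t)/t$ is nonincreasing. Hence there is a point $t_0$ such that $c(y)t-\chi(t)$ is nonpositive before $t_0$ and nonnegative after it. For convex Lipschitz $g$ with right derivative $g'$,
$$g(c(y)t)-g(\chi(t))\ge g'(\chi(t))\,[c(y)t-\chi(t)]\ge g'(\chi(t_0))\,[c(y)t-\chi(t)].$$
The last expression has mean zero at $t=Q_y$. Therefore
$$\mathbb Eg(\chi(Q_y))\le\mathbb Eg(c(y)Q_y).\tag{2}$$

With independent copies $\bar Q_{y,j}$ of $\bar Q_y$, define
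$$R(y)=\sum_{i=1}^K\mathbb E\,h_T\Big(-\sum_{j\ne i}\bar Q_{y,j}e_j\Big),\qquad \omega(dy)=f(y)F(y)^{K-1}q(y)\,dy.$$
The function $R$ is bounded. It is nonincreasing by Lemma 1, applied to one coordinate at a time. Applying (2) in the same way and using homogeneity gives
$$\mathbb Eh_T(X)\le\int cR\,d\omega,\qquad \mathbb Eh_T(Y)=\int R\,d\omega.$$
On each cell, $m$ is the sum of the gaps divided by $K$. Hence
$$\mathbb E\,m(X)=(K-1)\int c\,d\omega,\qquad \mathbb E\,m(Y)=(K-1)\int d\omega.$$
Since $c$ and $R$ are monotone in opposite directions,
$$\int cR\,d\omega\int d\omega-\int c\,d\omega\int R\,d\omega=\frac12\iint[c(y)-c(y')][R(y)-R(y')]\,\omega(dy)\,\omega(dy')\le0.\tag{3}$$
This proves the lemma. $\square$

These lemmas lead to our main result.

**Theorem 1.** Let $K\ge2$, and let $T\subset\mathcal H$ be nonempty, compact and convex.

(a) If $0<\alpha<\alpha'$, then $w_\alpha(T)\le w_{\alpha'}(T)$.

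(b) If $\theta$ is admissible and $Z\sim\mathcal N(0,I_K)$, then $w_\theta(T)\le w_Z(T)$. That is,
$$\mathbb E\max_{t\in T}\langle t,\theta\rangle\le\frac{\mathbb E\max_j\theta_j-1/K}{\mathbb E\max_jZ_j}\;\mathbb E\max_{t\in T}\langle t,Z\rangle.$$

In either part, equality holds if and only if $T=t+sT_0$ for some $t\in\mathcal H$ and $s\ge0$.

The proof is in Appendix A.1. The right side of (b) is invariant under rotations of $T$, whereas the equality case is not. This is what determines the orientation of the optimal clustering.

**Theorem 2.** Let $K\ge2$, and let $\theta$ be admissible. For all $u_1,\dots,u_K$ in the unit ball of $\mathcal H$,
$$\mathbb E\max_k\langle u_k,\theta\rangle\le\mathbb E\max_k\langle b_k,\theta\rangle,$$
with equality only if $(u_k)$ is a permutation of $(b_k)$. Moreover, up to labels and null sets, $(V_k)$ is the only measurable partition $(A_k)$ into $K$ cells that maximizes
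$$\sum_{k=1}^K\mathbb P(\theta\in A_k)\,\big\|\mathbb E[P\theta\mid\theta\in A_k]\big\|^{\kappa}\tag{4}$$
with $\kappa=1$.

Ordinary $K$-means maximizes (4) with $\kappa=2$. The next result shows that $1$ is the largest exponent for which Theorem 2 holds.

**Proposition 1.** Fix $\kappa>1$. For all sufficiently large $K$ and $\theta\sim\mathrm{Dir}_K(1/K)$, the partition $(V_k)$ does not maximize (4).

Both results are proved in Appendix A.2.

### 3.2 The Spherical VLAD Algorithm

For Dirichlet weights, $\mathrm{Cov}(\theta)=P/(K(K\alpha+1))$. Up to an isometry, a whitened noiseless observation is therefore
$$y^0=\sqrt{K(K\alpha+1)}\,P\theta,$$
and the whitened vertices are $\sqrt{(K-1)(K\alpha+1)}\,b_k$. Theorem 2 identifies their directions, and $\alpha$ determines their common length. This suggests the following variant of VLAD. The function $\varphi$ is defined in (5) below.

**Algorithm 1 (Spherical VLAD).** *Input:* $x_1,\dots,x_n$ and $K$.

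1. Compute the sample mean $\hat c_0$ and the sample covariance $\hat\Sigma$.
2. Let $W$ hold the top $K-1$ orthonormal eigenvectors of $\hat\Sigma$, and let $\Lambda^2$ be the diagonal matrix of their eigenvalues. Set $y_i=\Lambda^{-1}W^T(x_i-\hat c_0)$.
3. Find unit vectors $\hat u_1,\dots,\hat u_K$ that maximize $J_n(u)=\frac1n\sum_i\max_k\langle u_k,y_i\rangle$.
4. Solve $\varphi(\hat\alpha)=(K-1)/(KJ_n(\hat u)^2)$. If there is no solution, set $\hat\alpha=1$.
5. Return $\hat\alpha$ and $\hat\beta_k=\hat c_0+\sqrt{(K-1)(K\hat\alpha+1)}\,W\Lambda\hat u_k$.

The usual heuristic for Step 3 is Lloyd's iteration with the centers rescaled to unit length. Its cost per iteration is that of $K$-means.

### 3.3 Estimating the Dirichlet Concentration Parameter

The extension parameter $\gamma$ of VLAD is the factor that carries the centered cell centroids to the centered vertices. It and the function $\varphi$ are given by
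$$\gamma(\alpha)=\frac{1-1/K}{\mathbb E\,m(\theta)},\qquad \varphi(\alpha)=\frac{\gamma(\alpha)^2}{K(K\alpha+1)}.\tag{5}$$
In this notation, Theorem 1(a) says that $\mathbb Eh_T(\gamma(\alpha)\theta)$ is nondecreasing in $\alpha$ for every $T$. Also,
$$\big(\mathbb E\max_k\langle b_k,y^0\rangle\big)^2=\frac{K-1}{K\varphi(\alpha)},\tag{6}$$
which explains Step 4.

Yurochkin et al. (2019) showed that the centroids of the symmetric partition and the noiseless covariance identify $\alpha$ exactly when $\varphi$ is injective. They plotted $\varphi$ for $K=10$ and made its monotonicity a hypothesis of their Theorem 3. That hypothesis always holds.

**Theorem 3.** For every $K\ge2$, the function $\varphi$ is continuous and strictly increasing on $(0,\infty)$, and its inverse is locally Lipschitz.

The proof, in Appendix A.3, applies Theorem 1(a) to a line segment.

## 4 Consistency and Estimation Error Bounds

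We assume the following.

- **(A1)** The number $K$ is known, the vertices are affinely independent, and $\theta_i\sim\mathrm{Dir}_K(\alpha)$ with $\alpha>0$ unknown.
- **(A2)** The kernel satisfies $\mathbb E[x_i\mid\theta_i]=B\theta_i$ and $\mathrm{Cov}(x_i\mid\theta_i)\preceq\epsilon_0I_D$ almost surely, where $\epsilon_0\ge0$.
- **(A3)** Step 3 returns a global maximizer, and $\varphi$ is evaluated exactly.

**Theorem 4.** Assume (A1)–(A3), and put $r=n^{-1/2}+\sqrt{\epsilon_0}$. For every $\eta\in(0,1)$ there are constants $C,r_0>0$, depending only on $B$, $\alpha$ and $\eta$, with the following property. If $r\le r_0$, then with probability at least $1-\eta$,
$$|\hat\alpha-\alpha|+\min_\pi\max_k\|\hat\beta_{\pi(k)}-\beta_k\|\le Cr,$$
where the minimum is over permutations of the labels.

In particular, Algorithm 1 is $\sqrt n$-consistent in the noiseless model for every $K$ and $\alpha$. The bound stated for VLAD has noise term $\epsilon_0^{1/6}$, takes $\alpha$ as known, and assumes a curvature condition on the population objective. For the spherical objective we prove the required curvature (Lemma 4). The proof of Theorem 4 is in Appendix A.4.

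## 5 Examples

**The uniform distribution.** At $\alpha=1$ we have $\mathbb E\,m(\theta)=K^{-1}\sum_{j=2}^K1/j$, and Theorem 1(b) becomes a statement in convex geometry. Among compact convex sets $T\subset\mathcal H$ of a given positive mean width, the integral $\int_{T_0}h_T(x)\,dx$ is largest exactly for the positive homothets of $T_0$.

**The triangle.** For $K=3$, the following exact values illustrate Theorems 1 and 3.

| | $\alpha\to0$ | $\alpha=1$ | $\alpha\to\infty$ |
|---|---|---|---|
| $w_\alpha(T_0)$ | $1$ | $1$ | $1$ |
| $w_\alpha(-T_0)$ | $1/2$ | $4/5$ | $1$ |
| $w_\alpha([e_2-e_1,\,e_1-e_2])$ | $1$ | $6/5$ | $4/3$ |
| $\varphi(\alpha)$ | $1/3$ | $12/25$ | $16\pi/81$ |

The reflected triangle is worse than the true one at every finite $\alpha$, but its relative disadvantage shrinks as $\alpha$ grows. By Theorem 1(a), the same holds for every incorrect set of unit centers and every $K$. This is consistent with the loss of accuracy at large $\alpha$ reported by Yurochkin et al. (2019).

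## 6 Summary and Discussion

For admissible weights, spherical clustering finds the vertex directions because of the right skew of the underlying coordinates. Neither separated clusters nor the exact Dirichlet form is needed. The Gaussian mean width theorem bounds the value of every configuration of centers, and Theorem 1 transfers this bound without loss and fixes the orientation. Within the Dirichlet family, the same inequality identifies $\alpha$.

The results have limits. The weights must be symmetric, so the asymmetric "triangle test" of Yurochkin et al. (2019) is not addressed. We analyze the global optimizer and do not prove that Lloyd's iteration finds it. The constants in Theorem 4 are not explicit in $K$, and the theorem does not give consistency at a fixed positive noise level. We also do not determine the pairs $(K,\alpha)$ for which ordinary $K$-means has the symmetric optimum.

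## A Proofs of Theorems

**Notation.** The vector $G$ has i.i.d. $\mathrm{Gamma}(\alpha,1)$ coordinates. Its normalization $\theta=G/\sum_jG_j$ is $\mathrm{Dir}_K(\alpha)$ and is independent of $\sum_jG_j$. Hence
$$\mathbb Eh_T(G)=K\alpha\,\mathbb Eh_T(\theta),\qquad w_G=w_\alpha.\tag{7}$$

### A.1 Proof of Theorem 1

**Lemma 3.** If $\xi$ has a density $e^{-v}$ as in Definition 1, then $\xi$ has the law of $\psi(Z_1)$ for an increasing, convex, non-affine function $\psi$.

*Proof.* Let $\Phi$ be the standard normal distribution function, and put $z(x)=\Phi^{-1}(\mathbb P(\xi\le x))$. This is a $C^3$ bijection from $(0,\infty)$ to $\mathbb R$ with $z'>0$. Its inverse $\psi$ is positive and so is not affine. It remains to show that $z''\le0$.

Put $k=\Phi'(z)\,z''/z'$. From $\Phi'(z)z'=e^{-v}$ we obtain $z''/z'=zz'-v'$, and therefore
$$k'=\Phi'(z)\,\big((z')^2-v''\big).$$
Suppose that $k(x_0)>0$. Let $(a,b)$ be the maximal interval containing $x_0$ on which $k>0$. On this interval $z'$ is increasing.

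If $z'(x_0)^2\le v''(x_0)$, the hypothesis on $v$ gives $k'\le0$ on $(a,x_0)$. Thus $k\ge k(x_0)$ there, which forces $a=0$. It also gives $z''\ge c\,z'e^{z^2/2}$ for some $c>0$. Integrating over $(0,x_0)$ yields $z'(x_0)=\infty$, a contradiction.

If $z'(x_0)^2>v''(x_0)$, then $k'>0$ on $(x_0,b)$. Hence $b=\infty$, and the same differential inequality gives
$$z'(x)\ge z'(x_0)+c\int_{z(x_0)}^{z(x)}e^{t^2/2}\,dt\qquad(x\ge x_0).$$
Then $z$ reaches infinity at a finite $x$, again a contradiction. $\square$

We now prove the theorem. Equality for $T=t+sT_0$ was noted after Definition 2.

**Step 1: equality in Lemma 2.** Suppose that $\psi$ is not affine and that $w_X(T)=w_Y(T)$. Then (3) is an equality and $c$ is not constant. If $R$ were also not constant, the integrand in (3) would be negative for all sufficiently small $y$ and sufficiently large $y'$ in $I$. Since $\omega$ has a positive density, $R$ must be constant. Each of its $K$ summands is nonincreasing, so each is constant.

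Fix $i$ and $y<y'$, and put $H(d)=h_T(-\sum_{j\ne i}d_je_j)$. Replace the coordinates $\bar Q_{y,j}$ by $\bar Q_{y',j}$ one at a time, starting with any chosen $j$. No replacement changes the expectation of $H$. By the equality case of Lemma 1 and continuity, $H$ is affine in each variable separately on $(0,L_y)^{K-1}$.

On this box, $H$ is therefore a polynomial whose Hessian has zero diagonal. Convexity makes the Hessian vanish. By homogeneity, $H$ is linear on the whole orthant. Thus $h_T(x)=\langle t_i,x\rangle$ on $V_i$ for some $t_i\in\mathcal H$.

The wall $V_i\cap V_j$ spans $\{x_i=x_j\}$, so $t_i-t_j=s_{ij}(e_i-e_j)$. If $K\ge3$, summing around each triple of indices shows that all the $s_{ij}$ equal one number $s$. For $K=2$ there is only one such number. Hence $h_T(x)=\langle t,x\rangle+s\,m(x)$ for some $t\in\mathcal H$. Convexity gives $s\ge0$, and so $T=t+sT_0$.

**Step 2: part (a).** Apply Lemma 2 and Step 1 with $\psi=F_\alpha^{-1}\circ F_{\alpha'}$, and use (7). This map is convex by Fact 1. It is not affine, because the two gamma laws have different skewness.

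**Step 3: part (b).** We use a standard device from the theory of normalized random measures (James et al., 2009). For $\lambda>0$, let $\xi^{(\lambda)}$ have i.i.d. coordinates with density proportional to $e^{-v(x)-\lambda x}$. The identity $1/s=\int_0^\infty e^{-\lambda s}d\lambda$ and homogeneity give
$$\mathbb Eh_T(\theta)=\int_0^\infty\big(\mathbb Ee^{-\lambda\xi_1}\big)^K\,\mathbb Eh_T(\xi^{(\lambda)})\,d\lambda.\tag{8}$$
Fubini's theorem applies because $|h_T(\xi)|\le C\sum_j\xi_j$.

Tilting does not change $v''$, and $\xi^{(\lambda)}$ is integrable. Lemmas 2 and 3 give
$$\mathbb Eh_T(\xi^{(\lambda)})\le w_Z(T)\,\mathbb E\,m(\xi^{(\lambda)}).$$
By Step 1, this is strict for every $\lambda$ unless $T=t+sT_0$. Integrating, and using (8) for both $T$ and $T_0$, proves (b) and its equality case. $\square$

### A.2 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Put $T=\mathrm{Conv}(u_1,\dots,u_K)$. Theorem 1(b) and Fact 2 give
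$$w_\theta(T)\le w_Z(T)\le\sqrt{K/(K-1)}=w_\theta\big(\mathrm{Conv}(b_1,\dots,b_K)\big).$$
If equality holds, then $T=t+sT_0$ with $s=\sqrt{K/(K-1)}$. After relabeling, $u_k=t+b_k$. Since $\sum_kb_k=0$, we have $K\ge\sum_k\|u_k\|^2=K+K\|t\|^2$, so $t=0$.

Given a partition, choose unit vectors $u_k$ in the directions of $\mathbb E[P\theta;A_k]$, taking an arbitrary direction when this vector is zero. For $\kappa=1$, the sum (4) equals
$$\sum_k\mathbb E[\langle u_k,\theta\rangle;A_k]\le\mathbb E\max_k\langle u_k,\theta\rangle\le\mathbb E\max_k\langle b_k,\theta\rangle.$$
The partition $(V_k)$ attains this bound by symmetry. Conversely, equality forces $u_k=b_k$ after relabeling. Ties among the coordinates of $\theta$ have probability zero, so $A_k=V_k$ up to null sets. $\square$

*Proof of Proposition 1.* Put $S=\max_k\langle b_k,\theta\rangle$ and $\rho=\mathbb ES$. Let $\ell(s)=\kappa\rho^{\kappa-1}s-(\kappa-1)\rho^\kappa$ be the tangent to $s^\kappa$ at $\rho$. The value of (4) at $(V_k)$ is $\rho^\kappa=\mathbb E\ell(S)$.

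Take $A_k=V_k\cap\{\ell(S)>0\}$ for $k<K$, and let $A_K$ be the remainder. Since $\|c\|^\kappa\ge\ell(\langle b_k,c\rangle)$ for every vector $c$, this partition has value at least $(1-1/K)\,\mathbb E[\ell(S)_+]$.

As $K\to\infty$, the uniformly bounded variable $S$ converges in law to the largest atom $S_\infty>0$ of the Poisson–Dirichlet distribution with parameter one (Kingman, 1975). These atoms arise from stick-breaking with independent uniform fractions. For $t\in(0,1)$, if sufficiently many initial fractions lie in $(t/2,t)$, then every atom is smaller than $t$. Thus $\mathbb P(S_\infty<t)>0$.

The limiting tangent is negative near zero. Hence $\mathbb E[\ell(S)_+]-\mathbb E\ell(S)$ has a positive limit, while $\mathbb E[\ell(S)_+]/K\to0$. The new partition is therefore strictly better for large $K$. $\square$

### A.3 Proof of Theorem 3

Continuity follows from the weak continuity of $\mathrm{Dir}_K(\alpha)$ in $\alpha$.

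**Step 1: reduction to a beta variable.** Put $j=\lfloor K/2\rfloor$, $p=j/K\in[1/3,1/2]$, $p'=1-p$ and $a=K\alpha$. Let $T$ be the segment with endpoints $\pm P(e_1+\dots+e_j)$. Then $h_T(\theta)=|\zeta-p|$, where $\zeta\sim\mathrm{Beta}(pa,p'a)$. Integrating the derivative of $x^{pa}(1-x)^{p'a}$ over $(0,p)$ gives
$$\mathbb E|\zeta-p|=\frac{2\,p^{pa}\,(p')^{p'a}\,\Gamma(a)}{a\,\Gamma(pa)\,\Gamma(p'a)}.$$
Define $\mathcal L(a)=\log\big(\sqrt{a+1}\;\mathbb E|\zeta-p|\big)$. By (5),
$$\sqrt{\varphi(\alpha)}=\frac{K-1}{K^{3/2}}\;w_\alpha(T)\,e^{-\mathcal L(K\alpha)}.$$
For $\alpha<\alpha'$, Theorem 1(a) therefore gives
$$\log\varphi(\alpha')-\log\varphi(\alpha)\ge-2\int_{K\alpha}^{K\alpha'}\mathcal L'(a)\,da.$$
Both remaining assertions follow if the continuous function $\mathcal L'$ is negative.

**Step 2: the sign of $\mathcal L'$.** Put $N(t)=1/(e^t-1)$. Binet's formula can be written as
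$$\frac{\Gamma'(x)}{\Gamma(x)}=\log x-\frac1x-\int_0^\infty e^{-xt}\Big(N(t)-\frac1t\Big)dt.$$
Substituting it into the derivative of $\mathcal L$ gives
$$-\mathcal L'(a)=\int_0^\infty e^{-at}\Big[N(t)-N(t/p)-N(t/p')-\tfrac12e^{-t}\Big]dt.$$

The derivative of $p\mapsto N(t/p)$ is $t^{-1}(s/\sinh s)^2$ with $s=t/(2p)$, and this increases with $p$. Hence $N(t/p)+N(t/p')$ is convex in $p$ and symmetric about $1/2$. On $[1/3,1/2]$ it is largest at $p=1/3$. With $y=e^{t/2}>1$, the bracket is thus at least
$$\frac1{y^2-1}-\frac1{y^6-1}-\frac1{y^3-1}-\frac1{2y^2}=\frac{(y^5-y^4)+(y^3-y)+(y^2-1)}{2y^2(1+y+y^2+y^3+y^4+y^5)}>0.\qquad\square$$

### A.4 Proof of Theorem 4

We first establish the curvature of the population objective.

**Lemma 4.** Let $\theta\sim\mathrm{Dir}_K(\alpha)$. There is $c=c(K,\alpha)>0$ such that, for all unit vectors $u_k\in\mathcal H$,
$$\mathbb E\max_k\langle b_k,\theta\rangle-\mathbb E\max_k\langle u_k,\theta\rangle\ge c\min_\pi\sum_k\|u_k-b_{\pi(k)}\|^2.$$

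*Proof.* By Theorem 2 and compactness, it suffices to consider $u$ near $b$. By (7) we may replace $\theta$ with $G$. Write
$$\sqrt{\tfrac{K-1}K}\,u_k=Pe_k+a_k,\qquad a_k=\delta_k-s_kPe_k,$$
where $\delta_k\in\mathcal H$ and $\delta_{kk}=0$. The quantity $\|\delta\|^2=\sum_k\|\delta_k\|^2$ is comparable to $\sum_k\|u_k-b_k\|^2$. The unit length of $u_k$ gives
$$s_k=\frac{K\|\delta_k\|^2}{2(K-1)}+O(\|\delta\|^4).$$
On $V_k$ we have
$$\max_l\langle Pe_l+a_l,G\rangle-m(G)\le\langle a_k,G\rangle+\sum_{l\ne k}\big(\langle a_l-a_k,G\rangle-(G_k-G_l)\big)_+.\tag{9}$$

*The linear terms.* By symmetry, $\mathbb E[PG;V_k]$ is parallel to $Pe_k$. Summed over the cells, the first terms in (9) therefore have expectation
$$-\frac{\mathbb E\,m(G)}{2(K-1)}\|\delta\|^2+O(\|\delta\|^4).\tag{10}$$

*The wall terms.* Let $f,F,q$ refer to the $\mathrm{Gamma}(\alpha,1)$ law, and put $\sigma^2(x)=\mathrm{Var}(Q_x)$. In the $(k,l)$ term, fix $G_k=x$ and all coordinates other than $G_l$, and integrate over $t=x-G_l\ge0$. The integrand has the form
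$$\big(\zeta_{kl}+O(\|\delta\|^2x)-(1+O(\|\delta\|))\,t\big)_+,\qquad \zeta_{kl}=\sum_{j\ne k,l}(\delta_{kj}-\delta_{lj})(x-G_j).$$
It vanishes unless $t\le C\|\delta\|x$. In that range, for small $\delta$,
$$f(x-t)\le f(x)\big(1+C'\|\delta\|(1+x)e^x\big).$$
The function $x^2(1+x)e^xf^2F^{K-2}$ is integrable, and $\zeta_{lk}=-\zeta_{kl}$. Thus the $(k,l)$ and $(l,k)$ terms together contribute at most
$$\frac12\int_0^\infty f^2F^{K-2}\,\mathbb E\zeta_{kl}^2\,dx+O(\|\delta\|^3),$$
where the variables $x-G_j$ are independent copies of $Q_x$.

Since $\delta_k\in\mathcal H$ and $\delta_{kk}=0$,
$$\mathbb E\zeta_{kl}^2=q^2(\delta_{kl}-\delta_{lk})^2+\sigma^2\sum_{j\ne k,l}(\delta_{kj}-\delta_{lj})^2.$$
The squared pairwise differences of $K-1$ numbers sum to at most $K-1$ times the sum of their squares. Consequently,
$$\sum_{k<l}\mathbb E\zeta_{kl}^2\le\big(2q^2+(K-1)\sigma^2\big)\|\delta\|^2.\tag{11}$$

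*Combining the terms.* Integration by parts with $(xf)'=(\alpha-x)f$ gives
$$q=x-\alpha+\frac{xf}F,\qquad q^2+\sigma^2=(x-\alpha-1)q+x,\qquad \mathbb E\,m(G)=K(K-1)\int_0^\infty xf^2F^{K-2}dx.$$
The first two identities and $(Fq)'=F$ imply
$$f^2F^{K-2}\big(2q^2+(K-1)\sigma^2\big)=Kf^2F^{K-2}(x-q)-\big(xf^2F^{K-2}q\big)'.$$
The function being differentiated is $O(x^{K\alpha})$ at zero and vanishes at infinity. By (10) and (11), the left side of (9) thus has expectation at most
$$-\frac K2\,\|\delta\|^2\int_0^\infty f^2F^{K-2}q\,dx+O(\|\delta\|^3).$$
The integral is positive, which proves the lemma. $\square$

We now prove the theorem. Each bound $O(\cdot)$ below holds on an event of probability at least $1-\eta$, obtained from finitely many applications of Markov's inequality. The constants depend only on $B,\alpha,\eta$, and $r$ is assumed small.

We use one standard empirical process bound. For a bounded function $g$ and a class $\mathcal A$ of finite VC dimension,
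$$\mathbb E\sup_{A\in\mathcal A}|(\mathbb P_n-\mathbb P)(g\mathbf 1_A)|\le Cn^{-1/2},\tag{12}$$
where $C$ depends only on that dimension and on $\sup|g|$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). Boolean combinations of a bounded number of half-spaces form such a class.

**Step 1: whitening.** Let $c_0=B\mathbf 1/K$ and $\varepsilon_i=x_i-B\theta_i$. Write $B\theta_i-c_0=Ay_i^0$, where $A:\mathcal H\to\mathbb R^D$ is injective by (A1). The vectors $y_i^0$ are bounded and have identity covariance on $\mathcal H$. By (A2) and the Cauchy–Schwarz inequality,
$$\|\hat c_0-c_0\|+\|\hat\Sigma-AA^T\|+\frac1n\sum_i\|\varepsilon_i\|=O(r).$$

By Weyl's inequality, $\Lambda$ and $\Lambda^{-1}$ are bounded, and the discarded eigenvalues of $\hat\Sigma$ are $O(r)$. The map $M=\Lambda^{-1}W^TA$ satisfies $MM^T=I+O(r)$, so it is within $O(r)$ of an isometry. We use this isometry to identify $\mathbb R^{K-1}$ with $\mathcal H$. Also $(I-WW^T)AA^T=O(r)$, and hence $(I-WW^T)A=O(r)$. It follows that
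$$W\Lambda=A+O(r),\qquad \|y_i-y_i^0\|\le C_1(r+\|\varepsilon_i\|)\quad\text{for all }i,\tag{13}$$
with a deterministic constant $C_1$.

**Step 2: the concentration parameter.** For $u$ in the product of unit balls, let $C_k(u)$ be the set of $y$ for which $k$ is the first maximizer of $\langle u_k,y\rangle$. Put
$$z_k(u)=\mathbb E[y^0;\,y^0\in C_k(u)],\qquad J(u)=\mathbb E\max_k\langle u_k,y^0\rangle=\sum_k\langle u_k,z_k(u)\rangle.$$
Let $z_n^0$ and $z_n$ be the empirical versions of $z=(z_k)$, computed from $(y_i^0)$ and $(y_i)$ respectively. By (12), $\sup_u\|z_n^0(u)-z(u)\|=O(r)$. Together with (13), this gives $\sup_u|J_n(u)-J(u)|=O(r)$.

Theorem 2 now implies $|J_n(\hat u)-J(b)|=O(r)$. By (6) and Theorem 3, $|\hat\alpha-\alpha|=O(r)$. After relabeling, Lemma 4 also gives $\|\hat u-b\|=O(\sqrt r)$.

**Step 3: few points change cells.** Let $\Delta_u$ be the difference between the two largest scores $\langle u_k,y^0\rangle$. We claim that, uniformly over $u$ in a small fixed neighborhood of $b$,
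$$\mathbb P(\Delta_u\le t)\le Ct\qquad(t>0).\tag{14}$$
It suffices to consider small $t$. If the two largest scores have indices $k,l$ and differ by at most $t$, then $\theta_k,\theta_l\ge1/(2K)$. Given the other coordinates, the ratio $\theta_k/(\theta_k+\theta_l)$ is $\mathrm{Beta}(\alpha,\alpha)$. Its density is bounded on the relevant range, and the score difference is affine in this ratio with slope bounded away from zero. Summing over pairs proves (14).

By (13), the points $y_i$ and $y_i^0$ can lie in different cells only if $\Delta_u\le2C_1(r+\|\varepsilon_i\|)$ at $y_i^0$. By (A2), the conditional Chebyshev inequality and (14), this event has probability at most
$$\mathbb P(\Delta_u\le4C_1r)+\mathbb E\min\Big(1,\frac{16C_1^2D\epsilon_0}{\Delta_u^2}\Big)=O(r).$$
Here we used
$$\mathbb E\min(1,s^2/\Delta_u^2)=\int_s^\infty2s^2t^{-3}\,\mathbb P(\Delta_u\le t)\,dt\le2Cs.$$

These events are Boolean combinations of boundedly many half-spaces in $(y_i^0,\|\varepsilon_i\|)$. By (12), their empirical frequencies are uniformly $O(r)$. Combining this with (13) and Step 2 gives
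$$\|z_n(u)-z(u)\|=O(r)\quad\text{uniformly over the neighborhood of }b.\tag{15}$$

**Step 4: the vertices.** The convex functions $J$ and $J_n$ have subgradients $z$ and $z_n$. By Step 2, the segment from $b$ to $\hat u$ lies in the neighborhood of Step 3. Lemma 4, the optimality of $\hat u$, and integration of (15) along this segment give
$$c'\|\hat u-b\|^2\le J(b)-J(\hat u)\le(J_n-J)(\hat u)-(J_n-J)(b)\le Cr\,\|\hat u-b\|$$
for some $c'>0$. Hence $\|\hat u-b\|=O(r)$.

Finally, $\beta_k=c_0+\sqrt{(K-1)(K\alpha+1)}\,Ab_k$. Each of $c_0$, $\alpha$, $A$ and $b_k$ has been estimated within $O(r)$, so $\|\hat\beta_k-\beta_k\|=O(r)$. $\square$
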